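\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Note on Kupfer's Revenue Bound for Two Independent Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two items are offered to one additive buyer whose values for them are
independent. In \cite{kupfer}, Kupfer bounded the optimal revenue by
$R_1+(3+\ln(R_1/R_2))R_2$, where $0<R_2\leq R_1<\infty$ are the optimal
revenues of the single items. We give a short, self-contained proof that does
not divide the valuations into regions and ends with one elementary integral.
It yields the bound with $2$ in place of $3$.
\end{abstract}

\section{Introduction}

We return to the setting of Kupfer's note \cite{kupfer}: one seller, two items,
and one additive buyer with independent values $X$ and $Y$. For each item
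alone a posted price is optimal, by Myerson \cite{myerson}. Call the resulting
revenues $R_1\geq R_2$. The question is how much more than $R_1+R_2$ a
mechanism for both items can earn.

Hart and Nisan \cite{hartnisan} proved that the gain is at most a factor of
$2$. Kupfer refined this to a factor that tends to $1$ as $R_1/R_2$ grows. Like
them, he cuts the valuations along the diagonal and builds a one-item mechanism
for each half. This method needs a bound on what a mechanism with possibly
negative payments earns on a subset of the valuations
\cite[Proposition 6(iv)]{hartnisan}. It leaves the term $\E\min\{X,Y\}$, which
Kupfer estimates by integrating over three separate ranges.

Hart and Reny \cite{hartreny} lowered the factor $2$ to $1+1/\sqrt e$ by a much
longer analysis of a sloped cut. Giannakopoulos and Hahn \cite{gh} lowered it
to $3/2$. They use a general inequality in which each value is capped and the
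excesses over the caps are counted separately, and they derive it by Lagrangian
duality on a grid and a passage to the limit. Huang \cite{huang} compares the
optimal revenue with separate selling and bundling by studying the buyer's
utility one coordinate at a time, as we do, and then applying entropy
tensorization.

We prove Kupfer's theorem from one identity, valid at every valuation, that
writes the payment as a sum of three terms. The first two have means at most
$R_1$ and $R_2$, because a price $p$ for item $i$ earns at most $\min\{p,R_i\}$.
The third exceeds $t\geq0$ only if $X>R_1+t$ and $Y>R_2+t$. Thus the cut, the
bound for subsets and the three ranges all disappear, and no duality or
discretization takes their place.

Our contribution is the proof. The estimate it passes through is of the capped
form of \cite{gh}, with caps $R_1$ and $R_2$, and we claim no priority for the
better constant. Fixing one value while varying the other comes from
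\cite{hartnisan}, and reading a monotone allocation as a random price is
standard since \cite{myerson}. Lemma~\ref{lem:one} is a variant of
\cite[Lemma 19]{hartnisan} (see also \cite[Lemma 3]{hartreny}). We prove it
directly, and rely on no result from these papers.

\subsection*{Notations and Preliminaries}

We write $z^+=\max\{z,0\}$. Values are nonnegative, and all functions are Borel.

\subsubsection*{Mechanisms}
\begin{itemize}
\item A mechanism for $k$ items assigns to each valuation $v\in\mathbb{R}_+^k$
allocation probabilities $q(v)\in[0,1]^k$ and a payment $s(v)\in\mathbb{R}$.
\item The buyer's utility is $b(v)=v\cdot q(v)-s(v)$.
\item Individual rationality (IR) means that $b\geq0$ everywhere.
\item Incentive compatibility (IC) means that no valuation $v'$ gains by
reporting another valuation $v$. Equivalently, $b(v')\geq b(v)+(v'-v)\cdot q(v)$.
\end{itemize}

\subsubsection*{Revenue}
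\begin{itemize}
\item $Rev(F)$ is the supremum of $\E_{v\sim F}\,s(v)$ over IC and IR mechanisms.
\item $SRev(F_1\times F_2)=Rev(F_1)+Rev(F_2)$ is the revenue of separate selling.
\item A posted price is IC and IR, so a single value $Z\sim F$ satisfies
\begin{equation}\label{eq:price}
p\cdot\Pr(Z\geq p)\leq Rev(F)\qquad\text{for all }p\geq0.
\end{equation}
\end{itemize}

\section{Result}

\begin{theorem}\label{thm:main}
Let $F_1,F_2$ be distributions on $\mathbb{R}_+$ whose revenues $R_i=Rev(F_i)$
are positive and finite. Number them so that $\alpha=R_1/R_2\geq1$. Then
\[
Rev(F_1\times F_2)\leq R_1+(2+\ln\alpha)R_2 .
\]
In particular, Kupfer's bound holds:
\[
Rev(F_1\times F_2)\leq
\left(2-\frac{\alpha-1-\ln\alpha}{1+\alpha}\right)SRev(F_1\times F_2).
\]
\end{theorem}

The condition on the $R_i$ only ensures that the bound is defined. Atoms,
unbounded supports and infinite means are all allowed.

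Let $(X,Y)\sim F_1\times F_2$ and fix an IC and IR mechanism $(q,s)$. Since
$s=xq_1+yq_2-b$, we have the identity $s=s_1+s_2+d$, where
\begin{align*}
s_1(x,y)&=xq_1(x,y)-b(x,y)+b(R_1,y),\\
s_2(x,y)&=yq_2(x,y)-b(x,y)+b(x,R_2),\\
d(x,y)&=b(x,y)-b(R_1,y)-b(x,R_2).
\end{align*}
By IC, $s_i\geq R_iq_i\geq0$, so the expectations below are all of nonnegative
quantities and may be taken in any order.

\begin{lemma}\label{lem:one}
$\E\, s_i(X,Y)\leq R_i$ for $i=1,2$.
\end{lemma}

\begin{proof}
By symmetry take $i=1$, and fix $y$. For $x<x'$, IC gives
\[
q_1(x,y)\leq\frac{b(x',y)-b(x,y)}{x'-x}\leq q_1(x',y).
\]
So $q_1(\cdot,y)$ is nondecreasing and $b(x,y)=b(0,y)+\int_0^xq_1(t,y)\,dt$.
Let $P\in[0,\infty]$ be a random price whose distribution function is the
right-continuous version of $q_1(\cdot,y)$. Then $q_1(x,y)\leq\Pr(P\leq x)$ and
$b(x,y)=b(0,y)+\E_P(x-P)^+$ for all $x$. Substituting,
\[
s_1(x,y)\leq\E_P\left[P\,\mathbf{1}_{P\leq x}+(R_1-P)^+\right],
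\]
where the bracket is $0$ if $P=\infty$. For $P=p<\infty$, by \eqref{eq:price},
the mean of the bracket over $x\sim F_1$ is
\[
p\Pr(X\geq p)+(R_1-p)^+\leq\min\{p,R_1\}+(R_1-p)^+=R_1 .
\]
Hence $\E\,s_1(X,y)\leq R_1$ for every $y$, and independence gives the lemma.
\end{proof}

\begin{lemma}\label{lem:rest}
$\E\, d(X,Y)^+\leq(1+\ln\alpha)R_2$.
\end{lemma}

\begin{proof}
By IR and then IC,
\[
d(x,y)\leq b(x,y)-b(R_1,y)\leq(x-R_1)\,q_1(x,y)\leq(x-R_1)^+,
\]
and likewise $d(x,y)\leq(y-R_2)^+$. So $d(X,Y)>t\geq0$ forces both $X>R_1+t$
and $Y>R_2+t$. By independence and \eqref{eq:price},
\[
\E\,d(X,Y)^+\leq\int_0^\infty\frac{R_1}{R_1+t}\cdot\frac{R_2}{R_2+t}\,dt
=\left(\frac{\ln\alpha}{\alpha-1}+\ln\alpha\right)R_2 .
\]
The last fraction, read as $1$ when $\alpha=1$, is at most $1$.
\end{proof}

Adding the three terms, every IC and IR mechanism has
$\E\,s(X,Y)\leq R_1+(2+\ln\alpha)R_2$. This is less than
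\[
R_1+(3+\ln\alpha)R_2=\left(2-\frac{\alpha-1-\ln\alpha}{1+\alpha}\right)(R_1+R_2),
\]
and Theorem~\ref{thm:main} follows. \qed

\end{document}
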